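\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\bm{R}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\rd}{{\rm d}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Wasserstein Geometry of One-dimensional Location-Scale Model under Reversible Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reversible transformation of the base space preserves the information geometry of a statistical model but changes its Wasserstein geometry. We ask which Wasserstein metrics a fixed model on the real line can acquire in this way. We show that their closure is a convex cone, give its generators, and find that it contains the Fisher metric. For the location-scale model, whose original Wasserstein metric is Euclidean for every shape, the cone depends strongly on the shape. For a generic shape, it contains every Riemannian metric. For the Gaussian shape, all its members obey a linear partial differential equation and infinitely many differential inequalities, and we determine the location-invariant members completely. Those which are also homogeneous in the scale form, up to constant factors, the discrete sequence $\sigma^{-2k}\{d\mu^2+(k+1)d\sigma^2\}$, $k=0,1,2,\dots$. Its first two terms are the Wasserstein metric and the Fisher metric.
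\end{abstract}

\section{Introduction}

A statistical model on the real line carries two natural Riemannian metrics. The Fisher metric measures how well nearby distributions can be told apart, and it is unaffected when the observation $x$ is recorded as $T(x)$ for a reversible map $T$. The Wasserstein metric ($W$-metric) measures how far mass has to move, and it changes with $T$. Thus, one information-geometric structure comes with a whole family of Wasserstein geometries, one for each way of writing the observation as a real number.

Each metric has a well-developed theory. The Fisher metric is singled out by its invariance \citep{Chentsov1982,AJLS2015}. The $W$-metric of \citet{Otto2001} was restricted to parametric models by \citet{CL2020}, and it gives an analogue of the Cram\'er--Rao inequality \citep{LZ2023,GJS2025}. The two have been connected through entropic regularization \citep{AKO2018} and through the Hellinger--Kantorovich geometry \citep{JYGS2026}. In these works on the Wasserstein side, the distance on the base space is given in advance.

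Our starting point is a theorem of \citet{AM2020}: the $W$-metric of a one-dimensional location-scale model is $d\mu^2+d\sigma^2$, whatever the standardized shape. It is natural to ask how much of this structure survives the transformations which information geometry ignores. Which metrics can the same model have after a reversible transformation? Is there any law that all of them obey?

We first describe the closure of this family of metrics for a general model. We then show that the shape, which the Euclidean metric does not see, decides the answer for the location-scale model. For a generic shape there is no law, because every Riemannian metric can be approximated. For the logistic and Gumbel shapes, the Taylor polynomial of the metric at a point can be prescribed exactly, to any order. The Gaussian shape is rigid. One component of the metric is determined by the other two, and the location-invariant limits are explicit power series in $1/\sigma$. In particular, the only limits with constant coefficients are the multiples of the metric of \citet{AM2020}, and the only affine-invariant limits are the multiples of the Fisher metric.

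The closest earlier results that we know concern realization of the Fisher geometry alone. \citet{Le2005} realized abstract statistical manifolds as statistical models, and \citet{CMS2015} realized a given Fisher metric by combining Nash's embedding theorem with translation families. There, the model is chosen to fit the metric. Here, the model is fixed, and only a transformation independent of the parameter is at our disposal. To our knowledge, this problem has not been studied.

In section 2, we treat a general model. Section 3 gives the flexibility results for the location-scale model, and section 4 gives the rigidity results for the Gaussian model. In section 5, we show that the Fisher metric is a limit of $W$-metrics. We also show that every pair of Riemannian metrics is the pair of Fisher and $W$-metrics of some model on the line, so the Gaussian rigidity cannot be explained by the Fisher metric alone.

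\section{$W$-metric under reversible transformations}

Let $S=\{p(x,\bt)\}$ be a model on $\R$, where $\bt$ ranges over an open subset $\Theta$ of a Euclidean space. We assume that $p$ is positive and smooth in $(x,\bt)$ and that
\begin{align}\label{dom}
\int_{-\infty}^{\infty}\sup_{\bt\in K}|\partial_\bt^\alpha p(x,\bt)|\,\rd x<\infty
\end{align}
for every compact $K\subset\Theta$ and every multi-index $\alpha$. We write $P_\bt(B)$ for the probability of a set $B$ and $P(x,\bt)$ for the distribution function. The symbol $d$ denotes the differential in $\bt$, so $(dA)^2$ is the tensor field with components $\partial_iA\,\partial_jA$. \emph{Smooth convergence} means locally uniform convergence on $\Theta$ of all derivatives. The $W$-metric \citep[section 5]{AM2020} and the Fisher metric are
\begin{align}\label{metrics}
G^W=\int\frac{\{dP(x,\bt)\}^2}{p(x,\bt)}\,\rd x,\qquad
G^F=\int\frac{\{dp(x,\bt)\}^2}{p(x,\bt)}\,\rd x.
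\end{align}

A Borel map $T$ from $\R$ to an open interval $Y$, bounded or not, is called \emph{reversible} if it becomes a bijection after null sets are removed, and both $T$ and $T^{-1}$ preserve Lebesgue null sets. The density of $y=T(x)$ is then $m(y)p(T^{-1}y,\bt)$, where $m>0$ does not depend on $\bt$. Hence, likelihood ratios and the Fisher metric are unchanged, whereas $G^W$ is replaced by
\begin{align}\label{GT}
G^T=\int_Y\frac{\{dP_\bt(T\le y)\}^2}{p(T^{-1}y,\bt)}\,\frac{\rd y}{m(y)}.
\end{align}
We call $G^T$ \emph{a $W$-metric of $S$} when it is finite and continuous. Let $\W(S)$ be the closure of the set of $W$-metrics of $S$ under locally uniform convergence.

For a smooth increasing $T$, (\ref{GT}) only inserts the weight $T'(x)^2$ in (\ref{metrics}). More can be obtained by cutting the line into intervals and reordering them. For a bounded Borel function $a$, we call
\[
A(\bt)=\int a(\xi)p(\xi,\bt)\,\rd\xi
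\]
an \emph{expectation function}. For such an $A$ and a point $x\in\R$, we call
\begin{align}\label{elem}
e=\frac{(dA)^2}{p(x,\bt)}
\end{align}
an \emph{elementary form}. No relation between $a$ and $x$ is required.

\begin{lemma}\label{key}
Let $e_1,\dots,e_M$ be elementary forms. There are smooth tensor fields $e_{n,j}$, converging smoothly to $e_j$ as $n\to\infty$, such that $\sum_jc_je_{n,j}$ is a $W$-metric of $S$ for every $n$ and all $c_1,\dots,c_M>0$. The corresponding $T$ can be taken smooth and increasing on each of finitely many intervals.
\end{lemma}

\begin{proof}
Let $e_j$ be given by $a_j$, $A_j$ and $x_j$. Replacing $a_j$ by $sa_j+t$ with $s>0$ multiplies $e_j$ by $s^2$. We may therefore assume
\[
0<a_1<a_2<\dots<a_M<1 .
\]
Divide $[-n,n)$ into cells of length $1/n$. In each cell $I$, take the initial subinterval of length $\int_Ia_j\,\rd\xi$, and let $B_{n,j}$ be the union of these subintervals. Then, $B_{n,1}\subset\dots\subset B_{n,M}$. Since $1_{B_{n,j}}-a_j$ is bounded by one and has integral zero on every cell,
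\[
\int(1_{B_{n,j}}-a_j)\varphi\,\rd\xi\to0
\]
for continuous compactly supported $\varphi$, hence for all $\varphi\in L^1$, uniformly on compact subsets of $L^1$. By (\ref{dom}), the set $\{\partial_\bt^\alpha p(\cdot,\bt):\bt\in K\}$ is compact in $L^1$. Thus, $P_\bt(B_{n,j})\to A_j$ smoothly.

Choose disjoint intervals $J_{n,1},\dots,J_{n,M}$ of positive length, with $J_{n,j}$ contained in $(x_j-1/n,x_j+1/n)$, and let $J_n$ be their union. Arrange the line in the order
\[
B_{n,1}\setminus J_n,\quad J_{n,1},\quad (B_{n,2}\setminus B_{n,1})\setminus J_n,\quad J_{n,2},\quad\dots,\quad J_{n,M},\quad \R\setminus(B_{n,M}\cup J_n),
\]
keeping the usual order within each block. Each block is a finite union of intervals. Let $C_n(x)$ be the set of points preceding $x$ in the new order. For $x\in J_{n,j}$, it differs from $B_{n,j}$ by a subset of $J_n$. Hence, $P_\bt(C_n(x))\to A_j$ smoothly, uniformly in $x\in J_{n,j}$.

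Fix a smooth $w_0>0$ which decays so fast that $\sqrt{w_0}$ and all the functions $w_0(x)\sup_{\bt\in K}|\partial_\bt^\alpha\{1/p(x,\bt)\}|$ are integrable. This is possible because countably many pairs $(K,\alpha)$ suffice. Put
\[
w_{n,j}=\frac{1_{J_{n,j}}}{|J_{n,j}|}+\frac{w_0}{n},\qquad
e_{n,j}=\int w_{n,j}(x)\frac{\{dP_\bt(C_n(x))\}^2}{p(x,\bt)}\,\rd x.
\]
The contribution of the first term of $w_{n,j}$ converges smoothly to $e_j$. That of the second converges smoothly to zero, since (\ref{dom}) bounds the derivatives of $P_\bt(B)$ uniformly in $B$.

Finally, let $w=\sum_jc_jw_{n,j}$ and $T(x)=\int_{C_n(x)}\sqrt{w(\xi)}\,\rd\xi$. This map lays the intervals end to end in the new order, with derivative $\sqrt w$ on each of them. It is reversible, and at $y=T(x)$ we have $\rd y/m(y)=w(x)\,\rd x$. Therefore, (\ref{GT}) gives $G^T=\sum_jc_je_{n,j}$.
\end{proof}

\begin{theorem}\label{cone}
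The set $\W(S)$ is the closed convex cone generated by the elementary forms (\ref{elem}).
\end{theorem}

\begin{proof}
Denote this cone by $\mathcal C$. Lemma~\ref{key} gives $\mathcal C\subset\W(S)$. For the converse, we show the following property. If $e_y(\bt)$ is jointly measurable and $\nu$ is a $\sigma$-finite measure, then
\begin{align}\label{integ}
e_y\in\mathcal C\ \text{for all }y,\quad G=\int e_y\,\nu(\rd y)\ \text{finite and continuous}\quad\Longrightarrow\quad G\in\mathcal C.
\end{align}
A continuous linear functional on the continuous tensor fields is a matrix-valued measure $U$ with compact support. The entries of $e_y$ are bounded in absolute value by ${\rm tr}\,e_y$, and ${\rm tr}\,G$ is bounded on the support of $U$. Hence, Fubini's theorem gives $U(G)=\int U(e_y)\,\nu(\rd y)$. This is nonnegative whenever $U\ge0$ on $\mathcal C$, so (\ref{integ}) follows from the Hahn--Banach theorem. Applying it to (\ref{GT}), we see that every $W$-metric of $S$ belongs to $\mathcal C$.
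\end{proof}

{\textbf{Remark}}\quad Replacing the functions $a_j$ by finely divided sets is an approximate form of the classical elimination of randomization \citep{DWW1951}. The sets in (\ref{GT}) must be nested, but this restriction disappears because $dA$ ignores constants added to $a$.

\section{$W$-metrics in location-scale model}

We now consider
\begin{align}\label{ls}
p(x,\bt)=\frac1\sigma f\left(\frac{x-\mu}{\sigma}\right),\qquad \bt=(\mu,\sigma)\in\Theta=\R\times(0,\infty).
\end{align}
The shape $f$ is taken from the set $\mathcal F$ of everywhere positive probability densities in the Schwartz space, so (\ref{dom}) holds. We do not standardize $f$, since that only changes $(\mu,\sigma)$ linearly. With the Schwartz topology, $\mathcal F$ is a $G_\delta$ subset of a Fr\'echet space and hence a Baire space.

We use the embedding theorem of \citet{Nash1956}; see also \citet{GR1970}. It states that every smooth Riemannian manifold $(\Theta,H)$ has a smooth isometric embedding in the open unit ball of $\R^N$, where $N$ depends only on the dimension. In particular, $H=\sum_{l=1}^N(dB_l)^2$ with smooth functions $|B_l|<1$. Taking $H=p(0,\bt)G$, we can write every smooth Riemannian metric $G$ as
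\begin{align}\label{nash}
G=\sum_{l=1}^N\frac{(dB_l)^2}{p(0,\bt)}.
\end{align}
It remains to see how well the $B_l$ can be imitated by expectation functions.

\begin{theorem}\label{generic}
For all $f$ in a dense $G_\delta$ subset of $\mathcal F$, every smooth Riemannian metric on the half-plane is a smooth limit of $W$-metrics of the model (\ref{ls}). Consequently, $\W(S)$ consists of all continuous positive semidefinite tensor fields.
\end{theorem}

\begin{proof}
Let $\mathcal F_0$ be the set of shapes whose expectation functions are dense in $C^\infty(\Theta)$. For $f\in\mathcal F_0$, the conclusion follows from (\ref{nash}) and Lemma~\ref{key}.

For fixed $a$, the map $f\mapsto A$ is continuous from $\mathcal F$ to $C^\infty(\Theta)$. Hence, the shapes having an expectation function in a given open subset of $C^\infty(\Theta)$ form an open set. Since $C^\infty(\Theta)$ has a countable base, $\mathcal F_0$ is a $G_\delta$ set.

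To prove density, we modify the far tail of a given $f$. Take intervals $I_n=[R_n,nR_n]$ with $R_1=2$ and $R_{n+1}>nR_n+2$. Take smooth functions $0\le\chi_n\le1$, equal to one on $I_n$ and supported within distance one of it, whose derivatives of each order are bounded uniformly in $n$. Let $k_n$ be a sequence in which every nonnegative integer occurs infinitely often. For $\varepsilon_n>0$ decreasing sufficiently fast, the positive functions
\[
f_M(z)=\Big(1-\sum_{n\ge M}\chi_n(z)\Big)f(z)+\sum_{n\ge M}\varepsilon_n\chi_n(z)z^{k_n}
\]
belong to the Schwartz space and converge to $f$ there as $M\to\infty$. The same is true after normalization.

We check that each normalized $f_M$ is in $\mathcal F_0$. Fix a compact $K\subset\Theta$ and an integer $k\ge0$. For large $n$ with $k_n=k$, there is an open interval $X$ such that $(x-\mu)/\sigma\in I_n$ for all $x\in X$ and all $\bt$ near $K$. If $a$ is supported in $X$, then near $K$ we have
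\[
A(\mu,\sigma)=c\,\sigma^{-k-1}\int_Xa(x)(x-\mu)^k\,\rd x
\]
with a constant $c>0$. The moments of $a$ up to order $k$ can be chosen freely. So, every $\sigma^{-k-1}\mu^j$ with $0\le j\le k$ agrees near $K$ with an expectation function. These functions span $\sigma^{-1}$ times the polynomials in the coordinates $(\mu/\sigma,1/\sigma)$, and this space is dense in $C^\infty(\Theta)$. Since $K$ is arbitrary, the claim follows.
\end{proof}

The next theorem is local, but it is exact and applies to familiar shapes.

\begin{theorem}\label{jets}
Suppose that $f\in\mathcal F$ satisfies no nontrivial homogeneous linear differential equation with polynomial coefficients. For every smooth Riemannian metric $G$, every $\bt_0\in\Theta$ and every integer $r\ge0$, there is a smooth $W$-metric of (\ref{ls}) which has the same Taylor polynomial of order $r$ at $\bt_0$ as $G$.
\end{theorem}

\begin{proof}
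With $z=(x-\mu)/\sigma$, we have
\[
\partial_\mu^i\partial_\sigma^jp(x,\bt)=\sigma^{-1-i-j}(-\partial_z)^{i+j}\{z^jf(z)\},
\]
as is seen by differentiating the Fourier transform in $x$. The operators $\partial_z^{i+j}z^j$ are linearly independent. By the assumption, the functions $\partial_\bt^\alpha p(\cdot,\bt_0)$ are therefore linearly independent in $L^1$. By duality, the derivatives of $A$ at $\bt_0$ up to order $r+1$ can be prescribed by a choice of bounded $a$. It follows from (\ref{nash}) that the Taylor polynomial of order $r$ of any Riemannian metric is that of a finite sum of elementary forms.

These Taylor polynomials form an open cone in a finite-dimensional space, the only condition being positive definiteness at $\bt_0$. Hence, the Taylor polynomial $v$ of $G$ can be written as $v=v_1+\dots+v_M$, where $v_1,\dots,v_M$ is a basis of the space lying in the cone. Represent each $v_i$ by a sum of elementary forms, and apply Lemma~\ref{key} to all these forms together. We obtain $v_{n,i}\to v_i$ such that every positive combination $\sum_ic_iv_{n,i}$ is the Taylor polynomial of a smooth $W$-metric. For large $n$, the $v_{n,i}$ form a basis, and the coordinates of $v$ in it are close to one. In particular, they are positive.
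\end{proof}

{\textbf{Remark}}\quad A solution of a linear differential equation with polynomial coefficients has finitely many singular points in the complex plane, and it has finite order if it is entire. The logistic and hyperbolic secant densities have infinitely many poles, and the Gumbel density is entire of infinite order. Thus, Theorem~\ref{jets} applies to all three.

\section{Rigidity of Gaussian model}

In this section, $p(x,\bt)$ is the density of $N(\mu,\sigma^2)$. We write a tensor field as
\[
G=g_{\mu\mu}\,d\mu^2+2g_{\mu\sigma}\,d\mu\,d\sigma+g_{\sigma\sigma}\,d\sigma^2
\]
and put
\[
D=\frac{\sigma^4}{2}\partial_\mu^2-\frac{\sigma^3}{2}\partial_\sigma,\qquad
\beta=\sigma g_{\mu\sigma}-\sigma^2\partial_\mu g_{\mu\mu}.
\]
The equation $Du=0$, that is, $\partial_\sigma u=\sigma\partial_\mu^2u$, is the heat equation. It is satisfied by $p(x,\cdot)$ and by every expectation function.

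\begin{theorem}\label{law}
For the Gaussian model, every $G\in\W(S)$ satisfies, in the sense of distributions, the equation
\begin{align}\label{pde}
g_{\sigma\sigma}=g_{\mu\mu}-\frac\sigma2\partial_\sigma g_{\mu\mu}-\frac{\sigma^2}{2}\partial_\mu^2g_{\mu\mu}+2\sigma\partial_\mu g_{\mu\sigma}
\end{align}
and the inequalities
\begin{align}\label{ineq}
D^k\left(g_{\mu\mu}+2\lambda\beta+\lambda^2Dg_{\mu\mu}\right)\ge0,\qquad k=0,1,2,\dots,\quad\lambda\in\R.
\end{align}
\end{theorem}

\begin{proof}
Both assertions are preserved by positive combinations and locally uniform limits. By Theorem~\ref{cone}, it suffices to prove them for an elementary form $(dA)^2/p$, where $p=p(x,\bt)$ and $x$ is fixed. Let a prime denote $\partial_\mu$, and put $u=A'$ and $w=1/p$. Then, $Du=0$ and $\partial_\sigma A=\sigma u'$, so
\[
g_{\mu\mu}=u^2w,\qquad g_{\mu\sigma}=\sigma uu'w,\qquad g_{\sigma\sigma}=\sigma^2u'^2w.
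\]
With $z=(x-\mu)/\sigma$, we have $\sigma\partial_\sigma w=(1-z^2)w$ and $\sigma^2w''=(1+z^2)w$. Their sum $2w$ has a coefficient free of $x$. Using this and $\partial_\sigma u=\sigma u''$, we obtain
\begin{align*}
\tfrac12(\sigma\partial_\sigma+\sigma^2\partial_\mu^2)g_{\mu\mu}&=u^2w+\sigma^2(u'^2+2uu'')w+2\sigma^2uu'w',\\
2\sigma\partial_\mu g_{\mu\sigma}&=\sigma^2(2u'^2+2uu'')w+2\sigma^2uu'w'.
\end{align*}
Subtraction gives (\ref{pde}).

For the inequalities, let $t=\sigma^2$, so $D=t^2(\frac12\partial_\mu^2-\partial_t)$, and define
\[
L_xv=t\,p\,(v/p)'=tv'+(\mu-x)v.
\]
The operator $L_x$ commutes with $\frac12\partial_\mu^2-\partial_t$, so it maps solutions of the heat equation to solutions. Let $v=ph$ be a solution. Since $p$ is also one,
\[
\tfrac12h''+(p'/p)h'-\partial_th=0.
\]
It follows that $(\frac12\partial_\mu^2-\partial_t)(ph^2)=ph'^2$, that is, $D(v^2/p)=(L_xv)^2/p$. By iteration,
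\begin{align}\label{iter}
D^k\left(\frac{v^2}{p}\right)=\frac{(L_x^kv)^2}{p}\ge0.
\end{align}
Finally, $tw'=(\mu-x)w$ gives $\beta=-u(L_xu)/p$. Hence,
\[
g_{\mu\mu}+2\lambda\beta+\lambda^2Dg_{\mu\mu}=\frac{(u-\lambda L_xu)^2}{p},
\]
and (\ref{ineq}) follows from (\ref{iter}) with $v=u-\lambda L_xu$.
\end{proof}

We call $G$ \emph{location-invariant} if its components do not depend on $\mu$. For such fields, the conditions of Theorem~\ref{law} are also sufficient, and they can be solved explicitly. Put
\begin{align}\label{ladder}
G_k=\frac{d\mu^2+(k+1)\,d\sigma^2}{\sigma^{2k}},\qquad k=0,1,2,\dots.
\end{align}

\begin{theorem}\label{class}
For the Gaussian model, a location-invariant field $G$ belongs to $\W(S)$ if and only if
\begin{align}\label{series}
G=\sum_{k=0}^\infty c_kG_k+2\sum_{k=0}^\infty\frac{b_k}{\sigma^{2k+1}}\,d\mu\,d\sigma,
\end{align}
where
\begin{align}\label{coef}
c_k\ge0,\qquad b_k^2\le(k+1)c_kc_{k+1},\qquad \sum_kc_k\tau^k<\infty\ \text{ for all }\tau>0.
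\end{align}
\end{theorem}

\begin{proof}
Let $G\in\W(S)$ be location-invariant, and put $\tau=\sigma^{-2}$. On distributions independent of $\mu$, we have $D=\partial_\tau$. By (\ref{ineq}), the distribution
\[
\psi_\lambda=g_{\mu\mu}+2\lambda\beta+\lambda^2\partial_\tau g_{\mu\mu}
\]
and all its derivatives are nonnegative on $0<\tau<\infty$. Thus, all its derivatives are measures, and $\psi_\lambda$ is smooth. Bernstein's theorem \citep[Chapter IV]{Widder1941} states that a smooth function on $(0,\infty)$ with nonnegative derivatives of all orders $k\ge0$ is the sum of an everywhere convergent power series in $\tau$ with nonnegative coefficients. Taking $\lambda=0$ and then $\lambda=1$, we obtain entire series
\[
g_{\mu\mu}=\sum_kc_k\tau^k,\qquad \sigma g_{\mu\sigma}=\beta=\sum_kb_k\tau^k.
\]
The coefficient $c_k+2\lambda b_k+\lambda^2(k+1)c_{k+1}$ of $\psi_\lambda$ is nonnegative for every $\lambda$, which gives (\ref{coef}). Equation (\ref{pde}) reduces to $g_{\sigma\sigma}=g_{\mu\mu}+\tau\partial_\tau g_{\mu\mu}$, which gives (\ref{series}).

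Conversely, take real numbers $\alpha_0,\dots,\alpha_M$ and put
\[
A_x(\bt)=-\sum_{k=0}^M\frac{\alpha_k}{\sqrt{k!}}\,\partial_\mu^kP(x,\bt).
\]
Each $P(x,\cdot)$ is an expectation function, and $\partial_\mu^kP=(-\partial_x)^kP$ is a smooth limit of difference quotients in $x$. Therefore, $(dA_x)^2/p(x,\cdot)\in\W(S)$ for every $x$. Let $h_k$ be the Hermite polynomials orthonormal for $N(0,1)$, so that $\partial_\mu^kp=\sqrt{k!}\,\sigma^{-k}h_k(z)p$. From $\partial_\mu P=-p$ and the heat equation,
\[
dA_x=p\sum_{k=0}^M\alpha_k\sigma^{-k}\left\{h_k(z)\,d\mu+\sqrt{k+1}\,h_{k+1}(z)\,d\sigma\right\}.
\]
Orthonormality yields
\begin{align}\label{herm}
\int\frac{(dA_x)^2}{p(x,\bt)}\,\rd x=\sum_{k=0}^M\alpha_k^2G_k+2\sum_{k=0}^{M-1}\frac{\sqrt{k+1}\,\alpha_k\alpha_{k+1}}{\sigma^{2k+1}}\,d\mu\,d\sigma,
\end{align}
and this field is in $\W(S)$ by (\ref{integ}).

Now, assume (\ref{coef}). Let $\eta_0,\eta_1,\dots$ be independent random signs with
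\[
{\rm E}[\eta_k]=\frac{b_k}{\sqrt{(k+1)c_kc_{k+1}}},
\]
where $0/0$ is read as $0$. Put $\alpha_k=\sqrt{c_k}\,\eta_0\cdots\eta_{k-1}$. The expectation of (\ref{herm}) is a finite convex combination of members of $\W(S)$, and it is a partial sum of (\ref{series}). Since $2|b_k|\le c_k+(k+1)c_{k+1}$, the partial sums converge locally uniformly. Hence, $G\in\W(S)$.
\end{proof}

\begin{corollary}\label{hom}
Let $C$ be a nonzero tensor field with constant components in $(\mu,\sigma)$, and let $\gamma\in\R$. For the Gaussian model, $\sigma^{-\gamma}C$ belongs to $\W(S)$ if and only if $\gamma=2k$ for an integer $k\ge0$ and $\sigma^{-\gamma}C$ is a positive multiple of $G_k$.
\end{corollary}

\begin{proof}
In (\ref{series}), not all $c_k$ vanish, since otherwise $G=0$. The entire series $\sum c_k\tau^k$ is a multiple of $\tau^{\gamma/2}$ only if it has a single term. Then, (\ref{coef}) forces all $b_k$ to vanish. The converse is contained in Theorem~\ref{class}.
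\end{proof}

Here, $G_0$ is the Euclidean metric of \citet{AM2020}, and $G_1$ is the Fisher metric. For example, neither $d\mu^2+2\,d\sigma^2$ nor the Poincar\'e metric $(d\mu^2+d\sigma^2)/\sigma^2$ can be approached by transforming a Gaussian observation. By Theorem~\ref{generic}, both can be approached after an arbitrarily small change of the shape.

{\textbf{Remark}}\quad Iterating an operator on the square of a solution is a known way to prove absolute monotonicity; see \citet{LM2015} for harmonic functions. What makes (\ref{iter}) useful here is that $D$ does not depend on the point $x$ in the denominator. Note also that (\ref{herm}) gives $k!\,G_k=\int(d\,\partial_x^kP)^2/p\,\rd x$. The $\mu\mu$-component of this integral is the $k$th-order information of \citet{Bhattacharyya1946} for the location.

\section{Fisher metric and $W$-metric}

The appearance of the Fisher metric in (\ref{ladder}) is an instance of a general fact. On the other hand, passing to the closure is necessary to obtain it.

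\begin{theorem}\label{fisher}
For every model of section 2 whose Fisher metric is finite and continuous, $G^F\in\W(S)$. For the Gaussian model, no positive multiple of $G_k$ with $k\ge1$ is itself a $W$-metric of $S$.
\end{theorem}

\begin{proof}
The expectation function of $a=\varepsilon^{-1}1_{[x,x+\varepsilon]}$ converges smoothly to $p(x,\cdot)$ as $\varepsilon\to0$. So, $(dp)^2/p\in\W(S)$ for each $x$, and (\ref{integ}) gives the first assertion.

For the second, suppose that $G^T=cG_k$ with $c>0$ and $k\ge1$. Put $a_y=1_{\{T\le y\}}$, $x_y=T^{-1}y$ and $u_y=\partial_\mu P_\bt(T\le y)$. Integrating (\ref{GT}) against test functions and using (\ref{iter}), we obtain the identity of distributions
\begin{align}\label{Dj}
D^jg_{\mu\mu}=\int_Y\frac{(L_{x_y}^ju_y)^2}{p(x_y,\bt)}\,\frac{\rd y}{m(y)}.
\end{align}
The left side vanishes for $j=k+1$. Hence, $L_{x_y}^{k+1}u_y\equiv0$ for almost every $y$. Let $\dot a_y$ be the distributional derivative of $a_y(\xi)$. Since $L_xp(\xi,\bt)=(\xi-x)p(\xi,\bt)$, we have
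\[
L_{x_y}^ju_y=\left\langle(\xi-x_y)^j\dot a_y,\ p(\xi,\bt)\right\rangle.
\]
Convolution with a Gaussian is injective on tempered distributions, so $\dot a_y$ is supported at $x_y$. Thus, the function $a_y$ is almost everywhere constant on each side of $x_y$, and $\dot a_y$ is a multiple of the point mass there. This gives $L_{x_y}u_y=0$. By (\ref{Dj}), $Dg_{\mu\mu}=0$, which contradicts $Dg_{\mu\mu}=ck\tau^{k-1}$.
\end{proof}

So far, the model has been fixed up to a reversible transformation. If only its Fisher metric is fixed, no restriction on the $W$-metric remains. The proof extends the use of translation families in \citet{CMS2015} by mixing different widths.

\begin{theorem}\label{pair}
Let $g$ and $h$ be smooth Riemannian metrics on a manifold $\Theta$. There is an identifiable family of positive densities $p(x,\bt)$ on $\R$, smooth in $(x,\bt)$ and with finite second moments, for which the integrals (\ref{metrics}) satisfy $G^F=g$ and $G^W=h$.
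\end{theorem}

\begin{proof}
We first find countably many Riemannian metrics $H_i$ and constants $\rho_i>0$ such that
\begin{align}\label{dec}
h=\sum_iH_i,\qquad g=\sum_i\rho_iH_i.
\end{align}
Take a locally finite smooth partition of unity $\chi_i$ with compact supports, and constants $\gamma_i>1$ such that $2\gamma_i^{-1}h\preceq g\preceq\gamma_ih/2$ on the support of $\chi_i$. Take a Riemannian metric $g_0$ below both $g$ and $h$, and $\varepsilon_i>0$ with $\sum_i\varepsilon_i(\gamma_i+\gamma_i^{-1})\le1/2$. Put
\[
\tilde g=g-\sum_i\varepsilon_i(\gamma_i+\gamma_i^{-1})g_0,\qquad \tilde h=h-2\sum_i\varepsilon_ig_0.
\]
Since $g/2\preceq\tilde g\preceq g$ and $h/2\preceq\tilde h\preceq h$, we have $\gamma_i^{-1}\tilde h\preceq\tilde g\preceq\gamma_i\tilde h$ on the support of $\chi_i$. Therefore,
\[
H_i^+=\varepsilon_ig_0+\chi_i\frac{\tilde g-\gamma_i^{-1}\tilde h}{\gamma_i-\gamma_i^{-1}},\qquad
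H_i^-=\varepsilon_ig_0+\chi_i\frac{\gamma_i\tilde h-\tilde g}{\gamma_i-\gamma_i^{-1}}
\]
are Riemannian metrics. With the constants $\gamma_i$ and $\gamma_i^{-1}$, respectively, they give (\ref{dec}) after relabeling.

By dilating a fixed bump, choose nonzero smooth functions $\phi_i\ge0$ with compact supports such that
\[
\int\frac{\phi_i'^2}{1+\phi_i}\,\rd x=\rho_i\kappa_i,\qquad\text{where }\kappa_i=\int\frac{\phi_i^2}{1+\phi_i}\,\rd x.
\]
Let $N$ be the dimension in Nash's theorem. Choose a locally finite family of disjoint compact intervals $X_i$. Make $X_i$ long enough to contain $N$ translates $\phi_i(x-y_{il})$, $l=1,\dots,N$, whose supports remain disjoint and inside $X_i$ under shifts of size at most one. Take a smooth $q>0$, equal to a constant $q_i$ on $X_i$, decaying so fast that $q+\sum_{i,l}q_i\phi_i(\cdot-y_{il})$ has finite mass and second moment. Multiply $q$ by a constant to make this mass one.

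By Nash's theorem, $H_i/(q_i\kappa_i)=\sum_l(dB_{il})^2$ for an embedding $(B_{i1},\dots,B_{iN})$ in the unit ball. Define
\[
p(x,\bt)=q(x)+\sum_{i,l}q_i\,\phi_i\{x-y_{il}-B_{il}(\bt)\}.
\]
This family is identifiable, because it determines the positions of the bumps. On the $(i,l)$th bump, we have $p=q_i(1+\phi_i)$, $dP=-q_i\phi_i\,dB_{il}$ and $dp=-q_i\phi_i'\,dB_{il}$. Elsewhere, $dP=dp=0$. Hence, $G^W=\sum_iH_i=h$ and $G^F=\sum_i\rho_iH_i=g$.
\end{proof}

\section{Discussion}

The cone $\W(S)$ is built from transportation costs, yet by its definition it is unchanged under reversible transformations. It is therefore an invariant of the model in the sense of information geometry. It contains more than the Fisher metric does: the Fisher metric of any location-scale model is hyperbolic, but the cone is unrestricted for a generic shape and is subject to (\ref{pde}) and (\ref{ineq}) for the Gaussian shape. In the latter case, the Wasserstein and Fisher metrics are consecutive terms of one discrete sequence, and no homogeneous metric of intermediate degree occurs.

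Three questions are left open. We do not know whether the logistic and Gumbel shapes have the global property of Theorem~\ref{generic} in addition to the local property of Theorem~\ref{jets}. We have not classified the shapes which satisfy a differential equation with polynomial coefficients, among which there may be other rigid ones. Finally, for the Gaussian model, we have proved that (\ref{pde}) and (\ref{ineq}) are sufficient only under location invariance; in general, the cone is described by its generators in Theorem~\ref{cone}.

\end{document}
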